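# Tracking a signal of unknown, time-varying smoothness and its derivatives by a filter of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gaussian white noise of small intensity $\varepsilon$, the filter of Chow, Khasminskii and Liptser tracks a signal and its derivatives at the minimax rates, provided the Hölder exponent $\beta$ is known. We let the innovations drive the gain of this filter. For given $k\ge1$ and $\eta\in(0,1]$, the new filter has $k+2\lceil 8/\eta\rceil+2$ real state variables and uses neither $\beta$ nor the Hölder constant. Consider any time window that starts after one optimal bandwidth, is at least $\varepsilon^{-\eta}$ bandwidths long, and near which the signal has smoothness $\beta\le k$. Averaged over this window, the mean square errors have the minimax order, with no logarithmic loss. Elsewhere the signal need only stay at a bounded distance from a smooth function. At a single time the loss is at most of order $\varepsilon^{-\eta}$. We also show that some averaging is unavoidable, and that no estimator computed at each time from $o(\log(1/\varepsilon))$ linear statistics adapts without loss.

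**Keywords:** Gaussian white noise; On-line tracking; Adaptive estimation; Innovation process; Cumulative sums.

## 1 Introduction and Main Result

A deterministic signal $S(t)$, $t\ge0$, is observed through
$$dX_t=S(t)\,dt+\varepsilon\,dW_t,\qquad X_0=0,\tag{1.1}$$
where $W$ is a Wiener process and $\varepsilon$ is small and known. The task is to estimate $S(t)$ and its derivatives recursively from $X_s$, $s\le t$. We fix an integer $k\ge1$ and use one global and one local condition.

(i) $S\in\mathcal A(c)$ if $S$ is measurable and there is $F\in C^k[0,\infty)$ with $|S-F|\le c$, $|F^{(k)}|\le c$, and $|F^{(j)}(0)|\le c$ for $j<k$.

(ii) Let $0<\beta\le k$ and $p=\lceil\beta\rceil-1$. Then $S\in\Sigma(\beta,\ell;I)$ if $S$ has $p$ derivatives on the interval $I$ and
$$|S^{(p)}(t')-S^{(p)}(t)|\le\ell|t'-t|^{\beta-p},\qquad t,t'\in I.$$

For a suitable $c$, condition (i) covers any bounded measurable signal. It also covers the signals treated in [1], which lie in $\Sigma(\beta,\ell;[0,\infty))$ and have bounded initial derivatives: take for $F$ a kernel smoothing of $S$.

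Define the optimal bandwidth and the normalized loss by
$$h=(\varepsilon/\ell)^{2/(2\beta+1)},\qquad \mathcal L(t)=\sum_{j=0}^{p}\frac{\big(\widehat S^{(j)}(t)-S^{(j)}(t)\big)^2}{\varepsilon^2h^{-2j-1}}.\tag{1.2}$$
The denominators have the order $\varepsilon^{4(\beta-j)/(2\beta+1)}$ of the minimax risks [2].

Chow, Khasminskii and Liptser [1] introduced the filter
$$d\widehat S^{(j)}=\widehat S^{(j+1)}dt+q_{j+1}\gamma^{j+1}\big(dX_t-\widehat S\,dt\big),\qquad j=0,\dots,k-1,\tag{1.3}$$
where $\widehat S^{(0)}=\widehat S$, $\widehat S^{(k)}=0$, and $x^k+q_1x^{k-1}+\dots+q_k$ is a stable polynomial. For $k-1<\beta\le k$ and the constant gain $\gamma=\varepsilon^{-2/(2\beta+1)}$, they proved that $E\mathcal L(t)$ is bounded outside a boundary layer of order $h\log(1/\varepsilon)$. Regression versions and the choice of the $q_j$ were studied in [3, 4]. All these rate results use $\beta$ to set the gain.

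When $\beta$ is unknown, a logarithmic loss at a single point is inevitable [5, 6]. For smoothing estimators it disappears if the risk is averaged over a large enough neighborhood [7]. On-line adaptation is usually obtained from a pool of filters, by Lepski's rule [5] or by aggregation [8, 9], and the pool grows with the sample size $T$, typically as $\log T$. In adversarial on-line learning, Lu and Hazan [10] reduced the pool to $O(\eta^{-1}\log\log T)$ at the price of a factor $T^\eta$. The papers [8–10] concern other models and classes, and they do not treat derivatives. We know of no earlier proof that a filter of fixed dimension attains the rates in (1.2) on short windows when the smoothness is unknown.

Our filter is (1.3) with $q_j=\binom kj$, zero initial values, and a piecewise constant gain $\gamma=\gamma_t$. Put $L=\log(1/\varepsilon)$, choose a number $R$ with
$$L^{4k^2}\le R\le1/\varepsilon,\qquad\text{and set}\qquad m=\lceil 2L/\log R\rceil,\quad\Lambda=R^3.\tag{1.4}$$
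The gain takes the values $\gamma_n=2^n\gamma_0$, $0\le n\le N$, where $N$ is the least integer with $\gamma_N\ge\varepsilon^{-2}$. The floor $\gamma_0\ge1$ is taken equal to $1$ when nothing is known about the signal.

Time is divided into *cycles*. The first starts at time $0$ with gain $\gamma_N$. Let $d\nu=(dX_t-\widehat S\,dt)/\varepsilon$. In a cycle that starts at time $\sigma$ with gain $\gamma$, we run $m$ scalar *probes*. For $i=0,\dots,m-1$ and $\mu_i=\gamma R^i$, these are
$$dU_i=R^2\mu_i\,(d\nu-U_i\,dt),\quad U_i(\sigma)=0,\qquad Z_i(t)=\max_{\sigma\le s\le t}\int_s^t(U_i\,d\nu-\mu_i\,dv).\tag{1.5}$$
The cycle ends at the earlier of two events.

* *Alarm.* Some $Z_i$ reaches $\Lambda$ while $\gamma<\gamma_N$. The gain is then doubled.
* *Expiry.* The time $\sigma+\Lambda/\gamma$ is reached. The gain is then halved, unless $\gamma=\gamma_0$. If $\sigma<4k^2/\gamma$, the cycle is called *short* and expires already at $\sigma+4k^2/\gamma$.

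A tie counts as an expiry. Any $N+1$ consecutive cycles include an expiry, so cycles do not accumulate. Each $Z_i$ is an integral reflected at zero and is computed recursively. Besides the clock, the filter therefore stores $k+2m+2$ real numbers: the $\widehat S^{(j)}$, the $U_i$ and $Z_i$, the gain and the expiry time.

**Theorem 1.1.** *There is a constant $C$, depending only on $k$, with the following property. For all $\beta_0>0$ and $c\ge1$ there is $\varepsilon_0>0$ such that (a)–(c) hold whenever $\varepsilon<\varepsilon_0$, $R$ satisfies (1.4), $\beta\in[\beta_0,k]$, $\ell\in[1/c,c]$, $1\le\gamma_0\le1/h$, $S\in\mathcal A(c)$ and $t\ge h$.*

*(a) If $\tau\ge\Lambda Lh$ and $S\in\Sigma\big(\beta,\ell;[(t-\Lambda h)_+,\,t+\tau+h]\big)$, then*
$$\frac1\tau\int_t^{t+\tau}E\mathcal L(s)\,ds\le C.\tag{1.6}$$

*(b) If $S\in\Sigma\big(\beta,\ell;[(t-\Lambda h)_+,\,t+h]\big)$, then $E\mathcal L(t)\le C\Lambda L$.*

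*(c) If $S\in\Sigma(\beta,\ell;[0,t+h])$, then $E\mathcal L(t)\le C(\gamma_0h)^{-2k-1}$.*

For $R=\varepsilon^{-\eta/4}$ with $0<\eta\le1$, we get $m=\lceil8/\eta\rceil$ and $\Lambda L\le\varepsilon^{-\eta}$. This is the filter of fixed dimension described in the abstract. The hypothesis of (a) is local. One run of the filter thus attains the proper rates on stretches with different $\beta$ and $\ell$, and it recovers from a jump of the signal within time $\Lambda h$.

Part (c) shows that nothing is lost in rate when $\beta$ is known. With $\gamma_0=\varepsilon^{-2/(2\beta+1)}$ and $\ell\ge1$, it gives the pointwise bound of [1, Theorem 1.1] with boundary layer $h$ in place of $h\log(1/\varepsilon)$. By [1, Lemma 5.1], this order cannot be reduced. The same filter still satisfies (a) and (b) if the signal turns out to be rougher than assumed.

The averaging in (1.6) cannot be dropped, because no estimator adapts on all windows of length $o(hL)$. The choice $R=L^{4k^2}$ gives windows of length $hL^{12k^2+1}$ with dimension $O(L/\log L)$. We do not determine the shortest window possible for a given dimension, and we do not optimize constants.

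Section 2 motivates the gain rule, and Section 3 proves Theorem 1.1. Section 4 shows that estimators built from linear statistics need dimension of order at least $L$. The lower bound for the window is proved in the Appendix (Section 5).

## 2 Heuristic Choice of the Gain

This section is not used in the proofs.

The innovation is $d\nu=\Delta\,dt+dW$, where $\Delta=(S-\widehat S)/\varepsilon$. A gain $\gamma$ costs a variance of order $\gamma$ in $\Delta$, so the gain is too low when $\Delta^2$ is typically much larger than $\gamma$.

The process $U_i$ is the innovation passed through a low-pass filter with cutoff $G=R^2\mu_i$. If $G$ exceeds the frequencies present in $\Delta$, then $\int U_i\,d\nu$ grows roughly like $\int\Delta^2dt$, although $U_i$ itself is mostly noise. Its fluctuations have variance of order $G$ per unit time. Against the drift $-\mu_i$ they produce excursions of order $G/\mu_i=R^2$, far below $\Lambda$.

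The cutoff may therefore be too high by a power of $1/\varepsilon$. This only delays the alarm, and it does not change the level of error that triggers it. For this reason finitely many probes can control all the gains $\gamma_n$.

The delay allows a large error to build up, and that error could push the gain past $1/h$. Such an overshoot would spoil the derivative estimates. With $q_j=\binom kj$, however, every doubling of the gain contracts a Lyapunov function of the error. The stored error is then too small to raise an alarm by the time the gain is a large multiple of $1/h$.

The building blocks are classical. The binomial coefficients give the discounted least squares polynomial filter, and starting with a short memory is customary for such filters [11]. Tuning a filter by its innovations goes back to Mehra [12], and $Z_i$ is a cumulative sum in the sense of Page [13]. Raising an observer's gain in response to its output error is standard in deterministic control [14, 15].

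## 3 Proof of Theorem 1.1

Constants $C,C_1,\dots$ depend only on $k$. The letter $Q$ denotes any quantity bounded by a fixed power of $1/\varepsilon$, and $d\mathsf M$ denotes the differential of a local martingale. We take $\varepsilon$ small, depending on $k,\beta_0,c$. Then $N,m\le CL$, $R\ge L^4$ and $\varepsilon^2\le h\le1$. Moreover $h/\varepsilon^2\to\infty$ uniformly.

**1. A family of Lyapunov functions.** For $x=(x_0,\dots,x_{k-1})$ put $P_x(v)=\sum_jx_j(-v)^j/j!$ and
$$\langle x,y\rangle_\lambda=\int_0^\infty e^{-\lambda v}P_x(v)P_y(v)\,dv,\qquad V_\lambda(x)=\langle x,x\rangle_\lambda .$$
Let $ax=(x_1,\dots,x_{k-1},0)$, $b=(0,\dots,0,1)$, $K_\lambda=(q_1\lambda,\dots,q_k\lambda^k)$ and $\varrho=2^{-1/k}$.

**Lemma 3.1.** *The form $V_\lambda$ decreases in $\lambda$, and*
$$C^{-1}V_\lambda(x)\le\sum_jx_j^2\lambda^{-2j-1}\le CV_\lambda(x),\qquad 2^{-k^2}V_\lambda\le V_{2\lambda}\le\varrho V_\lambda,$$
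$$2\langle x,ax\rangle_\lambda=x_0^2-\lambda V_\lambda(x),\qquad\langle x,K_\lambda\rangle_\lambda=x_0,\qquad V_\lambda(K_\lambda)=k\lambda .$$

**Proof.** The first two-sided bound follows by scaling. The first identity follows from $P_{ax}=-P_x'$ by integration by parts.

The Laguerre polynomials $\Phi_i(v)=\sum_j\binom ij(-v)^j/j!$ are orthonormal for the weight $e^{-v}$, and $\Phi_i(0)=1$. Since $P_{K_\lambda}(v)=\lambda\sum_{i<k}\Phi_i(\lambda v)$, this polynomial reproduces the value at $0$. That gives the other two identities.

Finally, for $x\neq0$,
$$-\lambda\,\partial_\lambda\log V_\lambda(x)=\int_0^\infty ve^{-v}P^2dv\Big/\int_0^\infty e^{-v}P^2dv$$
with a polynomial $P$ of degree less than $k$. By Gauss quadrature, this ratio is a weighted mean of the zeros of $\Phi_k$. The zeros are positive, their sum is $k^2$, and the sum of their reciprocals is $k$. Hence they lie in $[1/k,k^2]$, and integration in $\lambda$ gives the bounds on $V_{2\lambda}$. □

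**2. Error equations and rough bounds.** For a deterministic $f\in C^k$ put
$$z_j=(\widehat S^{(j)}-f^{(j)})/\varepsilon\quad(j<k),\qquad r=(S-f)/\varepsilon,\qquad u=-f^{(k)}/\varepsilon.$$
Then $\Delta=r-z_0$, $d\nu=\Delta\,dt+dW$, and $dz=(az+bu)\,dt+K_\gamma\,d\nu$. We write $V_\lambda$ or $V_\lambda(s)$ for $V_\lambda(z(s))$. Inside a cycle, Itô's formula gives
$$dV_\lambda=\big[z_0^2-\lambda V_\lambda+2u\langle z,b\rangle_\lambda+2\Delta\langle z,K_\gamma\rangle_\lambda+V_\lambda(K_\gamma)\big]dt+2\langle z,K_\gamma\rangle_\lambda\,dW .$$
For $\lambda\ge\gamma$ we have $V_\lambda(K_\gamma)\le k\gamma$, and hence $\langle z,K_\gamma\rangle_\lambda^2\le k\gamma V_\lambda$. Also $\langle z,b\rangle_\lambda^2\le C\lambda^{1-2k}V_\lambda$.

Let $B_\lambda$ bound $\sup r^2+\lambda^{-2k}\sup u^2$ on the time interval considered. Young's inequality yields
$$dV_\gamma\le\big[-\tfrac34\gamma V_\gamma-z_0^2+k\gamma+CB_\gamma\big]dt+2z_0\,dW,\tag{3.1}$$
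$$dV_\lambda\le\big[-\tfrac34\lambda V_\lambda+C_1z_0^2+k\lambda+CB_\lambda\big]dt+2\langle z,K_\gamma\rangle_\lambda\,dW\qquad(\lambda>\gamma).\tag{3.2}$$

In a cycle that starts at $\sigma$, put
$$\widetilde V=\omega V_\gamma,\qquad\omega=\exp\big(\min\{\gamma(t-\sigma)/4,\,k^2\}\big).$$
By Lemma 3.1, $\widetilde V$ has no upward jumps. Indeed, at an alarm both factors decrease. At an expiry, $\omega$ falls from $e^{k^2}$ to $1$, while $V_\gamma$ is multiplied by at most $2^{k^2}$. So across all cycles,
$$d\widetilde V\le\big[-\tfrac12\gamma\widetilde V+C(\gamma+B_\gamma)\big]dt+2\omega z_0\,dW.\tag{3.3}$$

Fix a smooth $\phi$ supported in $(0,1)$ with $\int\phi=1$ and $\int v^i\phi(v)\,dv=0$ for $1\le i\le k$. Except in the next proof, we take
$$f(s)=\int\phi(v)S(s+hv)\,dv.$$
Condition (i) and Taylor's formula give $|f^{(j)}-F^{(j)}|\le Cch^{-j}$ for $j\le k$. In particular, since $\gamma_N\ge\max(\varepsilon^{-2},1/h)$,
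$$V_{\gamma_N}(0)\le Cc^2.\tag{3.4}$$

If $S\in\Sigma(\beta,\ell;[s,s+h])$, then at time $s$ we have $|f^{(j)}-S^{(j)}|\le C\ell h^{\beta-j}$ for $j\le p$, and $|f^{(k)}|\le C\ell h^{\beta-k}$. As $\ell^2h^{2\beta}=\varepsilon^2/h$, at such times we may take
$$B_\lambda=Ch^{-1}\big(1+(\lambda h)^{-2k}\big),\qquad\text{and we have}\qquad\mathcal L\le C(1+V_{1/h}).\tag{3.5}$$

**Lemma 3.2.** *For all $s$ we have $E|z(s)|^4\le Q$ and $EU_i(s)^2\le Q$. On any interval of length at most $Q$,*
$$P\Big(\sup\Big(|z|^2+\sum_iU_i^2\Big)>e^{L^2}\Big)\le Qe^{-L^2}.$$

**Proof.** Replacing $f$ by $F$ changes $z$ by at most $Q$, so we may work with $F$. Then $\widetilde V(0)\le Q$, $\gamma+B_\gamma\le Q$ and $|z|^2\le Q\widetilde V$. Since $\gamma\ge1$ and $z_0^2\le k\gamma V_\gamma$, (3.3) gives
$$d\widetilde V^2\le(-\tfrac12\widetilde V^2+Q)\,dt+d\mathsf M.$$
For a probe with $G=R^2\mu_i$ we have $1\le G\le Q$. Resets only decrease $U_i^2$, so
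$$dU_i^2\le(-U_i^2+G\Delta^2+G^2)\,dt+d\mathsf M .$$
The moment bounds follow by localization.

If $Y\ge0$ and $dY\le\alpha\,dt+d\mathsf M$ with $\alpha\ge0$, then optional stopping gives $yP(\sup Y>y)\le EY_{\rm initial}+E\int\alpha\,dt$. Apply this to $\widetilde V$ and to the $U_i^2$. □

**3. A good event.** Fix $t\ge h$ and $0\le\tau\le2\Lambda Lh$. Put
$$t_0=(t-\Lambda h)_+,\qquad t_1=t+\tau,\qquad I=[t_0,t_1],$$
and assume $S\in\Sigma(\beta,\ell;[t_0,t_1+h])$.

Let $g$ be the least $\gamma_n$ with $\gamma_nh\ge A$. The constant $A=A(k)\ge8k^2$ is fixed in Lemma 3.4, and no constant entering its choice depends on it. Then $gh\le2A$ and $g<\varepsilon^{-2}$. Let $g'=g/\kappa$, where $\kappa$ is the largest power of $2$ with $\kappa^{2k+1}\le R$. By (3.5),
$$B_\lambda\le C/h\quad(\lambda\ge g),\qquad B_\lambda\le CR\lambda\quad(\lambda\ge g').\tag{3.6}$$

For a probe $U=U_i$ with $G=R^2\mu_i$, define
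$$\tilde r(s)=G\int_s^{t_1}e^{-G(v-s)}r(v)\,dv,\qquad\tilde\Delta=\tilde r-z_0,\qquad H_i=\tilde\Delta+(1-k\gamma/G)U .$$
These processes are adapted, because $r$ is deterministic and $G$ is known at the start of the cycle. Also $|\tilde r|\le\sup_I|r|$.

Put $\theta=1/(R^2L)$ and $D=3R^2L^3$, so that $D=o(\Lambda)$. Let $\Omega_0$ be the event on which $|z|^2+\sum U_i^2\le e^{L^2}$ throughout $I$ and
$$\Big|\int_s^{s'}H\,dW\Big|\le\theta\int_s^{s'}H^2dv+D\qquad\text{for all }[s,s']\subset I.\tag{3.7}$$
Here $H$ ranges over $z_0$, the $U_i$, the $H_i$, and $\langle z,K_\gamma\rangle_\lambda\mathbf 1_{\{\gamma<\lambda\}}$ for $\lambda\in\{g',g\}$. We claim that
$$P(\Omega_0^c)\le Qe^{-L^2}.\tag{3.8}$$

To see this, write $\theta\int_{t_0}^{\cdot}H\,dW$ as a time-changed Wiener process $W'$. By Lemma 3.2 and Markov's inequality, the new time exceeds $e^{L^2}$ with probability at most $Qe^{-L^2}$. For each integer $n\ge0$,
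$$P\Big(\sup_{v\ge n}\big(|W'_v-W'_n|-(v-n)\big)>L^2\Big)\le2e^{-2L^2}.$$
Exclude these events for all $n\le e^{L^2}$. Comparing with $n=\lfloor v\rfloor$, we get $|W'_{v'}-W'_v|\le v'-v+3L^2$ for $v\le v'\le e^{L^2}$. This is (3.7), and (3.8) follows by a union bound.

Steps 4–6 are pathwise arguments on $\Omega_0$. They use the following form of Gronwall's lemma. Let $y$ be continuous, $\lambda>0$ and $\alpha,D'\ge0$. If
$$y(s')+\lambda\int_s^{s'}y\le y(s)+\alpha(s'-s)+D'$$
for all $s\le s'$ in an interval, then
$$y(s')\le e^{-\lambda(s'-s)}y(s)+\alpha/\lambda+D'.\tag{3.9}$$
Indeed, let $\Gamma(v)=y(v)+\lambda\int_s^vy-\alpha v$ and solve $dy=(\alpha-\lambda y)\,dv+d\Gamma$. After integration by parts, the contribution of $\Gamma$ is a weighted mean of the increments $\Gamma(s')-\Gamma(v)\le D'$.

**4. What a probe measures.** Call an interval $[s,s']\subset I$ within one cycle *$(\lambda,M)$-regular* if there is $s_0\le s$, lying in $I$ and in the same cycle, such that:

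* $V_\lambda\le M$ on $[s_0,s']$;
* either $s_0$ is the start of the cycle, or $s\ge s_0+L^3/g'$.

Subintervals of a regular interval are regular. At the end of a cycle, left limits are understood.

**Lemma 3.3.** *Fix $\delta\in(0,1)$. Let $U$ be a probe with parameter $\mu$, let $\gamma\vee g'\le\lambda\le R\mu$, and let $[s,s']$ be $(\lambda,M)$-regular. Then*
$$\Big|\int_s^{s'}U\,d\nu-\int_s^{s'}(z_0^2-k\gamma)\,dv\Big|\le\int_s^{s'}\Big[\delta\lambda V_\lambda+C_\delta B_\lambda+C\frac{\lambda+\mu}L\Big]dv+C\Big(D+\frac MR\Big).$$

**Proof.** Put $G=R^2\mu\ge R\lambda$, $\Xi=\lambda V_\lambda+B_\lambda$ and $\mathcal E=D+M/R$. If $k=1$, read $z_1$ as $u$. We have
$$dU=G(\Delta-U)\,dt+G\,dW,\qquad d\tilde\Delta=\big[G(\tilde r-r)-z_1-k\gamma\Delta\big]dt-k\gamma\,dW .$$
Since $\tilde\Delta-(\tilde r-r)=\Delta$, the product rule gives
$$U\,d\nu=\Big[\Delta\tilde\Delta-k\gamma-\frac UG(z_1+k\gamma\Delta)\Big]dt+H_i\,dW-\frac1G\,d(U\tilde\Delta).\tag{3.10}$$
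Lemma 3.1 gives $\Delta^2+\tilde\Delta^2\le C\Xi$ and $(z_1+k\gamma\Delta)^2\le C\lambda^2\Xi$. By (3.6), $\Xi/G\le C\mathcal E$ on $[s_0,s']$.

Next, $d(U^2/G)=(2U\Delta-2U^2+G)\,dt+2U\,dW$. By (3.7), on every $[v,v']\subset[s_0,s']$,
$$\frac{U(v')^2}G+\frac12\int_v^{v'}U^2\le\frac{U(v)^2}G+\int_v^{v'}(\Delta^2+G)+2D .$$
Apply (3.9) from $s_0$, with rate $G/2$. Either $U(s_0)=0$, or the initial term is at most $\exp(L^2-RL^3/2)\le1$ on $[s,s']$. Hence
$$\sup_{[s,s']}U^2/G\le C\mathcal E,\qquad\int_s^{s'}U^2\le C\mathcal E+C\int_s^{s'}\Xi+2G(s'-s).\tag{3.11}$$

We now bound the terms of (3.10). The boundary term is at most $C\mathcal E$. The stochastic integral is at most $C\theta\int(\Xi+U^2)+D$ in absolute value. Further,
$$|\Delta\tilde\Delta-z_0^2|\le\tfrac\delta2\lambda V_\lambda+C_\delta B_\lambda,\qquad\frac{|U|}G|z_1+k\gamma\Delta|\le\frac\Xi L+\frac{CL\lambda^2}{G^2}U^2 .$$
The total coefficient of $\int U^2$ is $\varpi=C(\theta+L\lambda^2/G^2)$. It satisfies $\varpi\le C/L$ and $\varpi G\le C(\lambda+\mu)/L$. Insert (3.11) and use $C/L\le\delta/2$. □

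**5. Estimates within a cycle.**

**Lemma 3.4.** *Let $[s,s']\subset I$ lie in a cycle with gain $\gamma$.*

*(1) We have*
$$V_\gamma(s')+\int_s^{s'}\big(\tfrac12\gamma V_\gamma+z_0^2\big)\le V_\gamma(s)+(k\gamma+CB_\gamma)(s'-s)+2D .$$

*(2) If $\lambda\in\{g',g\}$, $\gamma<\lambda$, and $[s,s']$ is $(\lambda,M)$-regular, then*
$$V_\lambda(s')+\frac\lambda4\int_s^{s'}V_\lambda\le V_\lambda(s)+C(\lambda+B_\lambda)(s'-s)+C(\Lambda+M/R).$$

*(3) If $\gamma\ge g$, the cycle starts in $I$, and $V_\gamma\le M$ on its part in $I$, then on that part $Z_i\le C(M+D)$ for all $i$.*

**Proof.** Part (1) follows from (3.1), (3.7) and $z_0^2\le k\gamma V_\gamma$.

For (2), note that $\gamma<\lambda<\varepsilon^{-2}\le\gamma R^m$. So there is a probe with $\mu\le\lambda<R\mu$. Alarms are enabled in this cycle, and therefore $\int_s^{s'}U\,d\nu\le\Lambda+\lambda(s'-s)$. Lemma 3.3 gives
$$\int_s^{s'}z_0^2\le\int_s^{s'}(\delta\lambda V_\lambda+C_\delta B_\lambda+C\lambda)+C(\Lambda+M/R).$$
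Take $\delta=1/(4C_1)$, where we may assume $C_1\ge1$, and insert this into (3.2). By (3.7), the stochastic integral there contributes at most $\frac\lambda4\int V_\lambda+2D$.

For (3), use Lemma 3.3 with $\lambda=\gamma$ and $\delta=1/2$, and then part (1). The terms $k\gamma$ cancel. By (3.6), every probe satisfies
$$\int_s^{s'}U\,d\nu\le C(M+D)+(C_2/h+C\mu/L)(s'-s).$$
Fix $A=\max(8k^2,2C_2)$. Since $\mu\ge g\ge A/h$, the coefficient of $s'-s$ is at most $\mu$. □

**6. The gain does not overshoot.** Put $V_*(s)=V_{\gamma_s\vee g'}(s)$. Let $t_*=0$ if $t_0=0$, and $t_*=t_0+\Lambda/g$ otherwise.

**Lemma 3.5.** *On $[t_*,t_1]$ we have $V_*\le CL\Lambda$. At those times of $[t_*,t_1]$ at which $\gamma_s\ge g$, we have $V_*\le C(D+L^{-1/3}\Lambda)$.*

**Proof.** Suppose that $V_*\le M$ on $[s_0,t_1]\subset I$, and put $\Lambda'=\Lambda+M/R$. We first improve this bound.

Let $s_1=0$ if $s_0=0$, and $s_1=s_0+L^3/g'$ otherwise. Let $s_2<s_3<\dots$ be the ends of cycles in $(s_1,t_1]$, and put $y_i=V_*(s_i)$. Define $n(s)\ge0$ by $\gamma_s\vee g'=2^{n(s)}g'$.

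After $s_1$, every interval within a cycle of gain less than $g'$ is $(g',M)$-regular. By Lemma 3.4, (3.6) and (3.9), from $s_i$ until the end of the current cycle,
$$V_*(s)\le\begin{cases}e^{-\gamma(s-s_i)/2}y_i+C_3D,&\gamma\ge g',\\ e^{-g'(s-s_i)/4}y_i+C\Lambda',&\gamma<g'.\end{cases}\tag{3.12}$$
Choose $D_1=C_4D$ so large that $\varrho(D_1+C_3D)\le D_1$ and $D_1\ge2^{k^2+1}C_3D$. Put
$$w_i=\varrho^{-n(s_i)}(y_i-D_1)_+,\qquad x_i=e^{-g'(s_{i+1}-s_i)/8}.$$
We claim that for a complete cycle $[s_i,s_{i+1}]$,
$$w_{i+1}\le\chi_ix_iw_i+C\Lambda',\tag{3.13}$$
where $\chi_i=1$ for an alarm and $\chi_i=1/2$ for an expiry. There are three cases.

* *$\gamma\ge g'$, alarm.* Lemma 3.1 gives $y_{i+1}\le\varrho(x_iy_i+C_3D)$. Hence $y_{i+1}-D_1\le\varrho x_i(y_i-D_1)$, while $n$ increases by one.
* *$\gamma\ge g'$, expiry.* Here $\gamma(s_{i+1}-s_i)\ge4k^2$ and $2^{k^2}e^{-3k^2/2}\le1/2$. So $y_{i+1}\le\frac12x_iy_i+2^{k^2}C_3D$. Hence $y_{i+1}-D_1\le\frac12x_i(y_i-D_1)$, and $n$ does not increase.
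* *$\gamma<g'$.* Then $n=0$ at both ends and $y_{i+1}\le x_i^2y_i+C\Lambda'$. For an expiry, $g'(s_{i+1}-s_i)\ge8k^2$, so $x_i\le1/2$.

This proves (3.13).

If $s_0=0$, the first cycle is complete and $w_1=0$ by (3.4). Otherwise the first cycle may be incomplete. In that case (3.12), $\varrho^{-n}\le Q$ and $y_1\le Ce^{L^2}$ give $w_1\le Qe^{L^2}$ and $w_2\le Qe^{L^2}x_1+C\Lambda'$.

Any $N+1$ consecutive cycles include an expiry. Iterating (3.13) therefore gives
$$w_i\le CL\Lambda'+Qe^{L^2}e^{-g'(s_i-s_1)/8},$$
where the last term is absent if $s_0=0$. Returning to (3.12), we obtain
$$V_*(s)\le CD+C\varrho^{n(s)}L(\Lambda+M/R).\tag{3.14}$$
This holds on all of $I$ if $s_0=0$, and on $[s_0+2L^3/g',t_1]$ otherwise. The right side is at most $CL\Lambda+M/4$.

If $t_0=0$, take $M=\sup_IV_*$ to get $M\le CL\Lambda$. If $t_0>0$, start from $s_0=t_0$ and $M=Ce^{L^2}$, and apply (3.14) $\lceil L^2\rceil$ times. This brings $M$ down to $CL\Lambda$. In both cases, one more application gives
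$$V_*\le CD+C\varrho^{n(s)}L\Lambda .$$
For $t_0>0$ the total time used is at most $3L^5\kappa/g\le\Lambda/g$, because $\kappa\le R^{1/3}$ and $R\ge L^4$.

Finally, if $\gamma_s\ge g$, then (1.4) gives
$$\varrho^{n(s)}\le\kappa^{-1/k}\le2R^{-1/(k(2k+1))}\le2L^{-4/3}.\qquad\square$$

By Lemmas 3.5 and 3.4(3), a cycle with $\gamma\ge g$ that starts in $[t_*,t_1]$ has no alarm in $I$. So a gain that is at most $g$ at the start of a cycle in $[t_*,t_1]$ remains at most $g$ up to $t_1$.

Suppose $t_0=0$. The gain then descends from $\gamma_N$ to $g$ by expiries. By induction, the cycle of this descent with gain $\gamma$ starts before $4k^2/\gamma$. It is therefore short and ends before $8k^2/\gamma$. Thus
$$\gamma_s\le\max(g,\,8k^2/s)\quad\text{on }I,\tag{3.15}$$
and in particular $\gamma_s\le g$ on $[h,t_1]$.

Suppose $t_0>0$. If $\gamma_{t_*}<g$, the gain never exceeds $g$ on $[t_*,t_1]$. Otherwise the cycle running at $t_*$ ends within time $\Lambda/g$, and the descent to $g$ takes at most $\sum_{n\ge1}\Lambda/(2^ng)=\Lambda/g$ more. Since $3\Lambda/g\le\Lambda h/2$, we get $\gamma_s\le g$ on $[t-\Lambda h/2,\,t_1]$.

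**7. Proof of (a) and (b).** On $\Omega_0$ we now have, throughout $[t,t_1]$,
$$\gamma_s\le g,\qquad V_g\le V_*\le CL\Lambda,\qquad\mathcal L\le C(1+V_g).\tag{3.16}$$
The last bound uses (3.5) and $gh\le2A$. By Lemma 3.2, (3.8) and the Cauchy–Schwarz inequality, $E\,\mathcal L(s)\mathbf 1_{\Omega_0^c}\le1$ for $s\in[t,t_1]$. Taking $\tau=0$ proves (b).

For (a), it suffices to treat $\Lambda Lh\le\tau\le2\Lambda Lh$, since a longer window can be cut into such pieces. We work on $\Omega_0$ and count the cycles that meet $[t,t_1]$.

* At each gain at most one short cycle ever expires, so there are at most $N+1$ short expiries.
* Any other cycle that lies in the window and expires lasts at least $\Lambda/g$.
* In any run of cycles, the alarms outnumber the expiries by at most $N$.

So at most $C(L+g\tau/\Lambda)$ cycles meet the window.

If such a cycle has $\gamma<g$, its part in the window is $(g,CL\Lambda)$-regular. Indeed, take for $s_0$ the start of the cycle if $t_0=0$, and the later of that start and $t-\Lambda h/2$ otherwise. Apply Lemma 3.4(2) with $\lambda=g$ to these cycles, and Lemma 3.4(1) to those with $\gamma=g$. Since $V_g$ is continuous, the boundary terms telescope, and we obtain
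$$\frac g4\int_t^{t_1}V_g\le V_g(t)+Cg\tau+C\Lambda\Big(L+\frac{g\tau}\Lambda\Big)\le C(L\Lambda+g\tau)\le Cg\tau .$$
Together with (3.16), this proves (1.6).

**8. Proof of (c).** A gain $\gamma<\gamma_N$ is first reached by an expiry at gain $2\gamma$, which cannot occur before time $2k^2/\gamma$. Hence, surely,
$$\gamma_s\ge\underline\gamma(s):=\max\big\{\gamma_0,\ \min(\gamma_N,\,2k^2/s)\big\}.$$
For each $s\le t$, use the good event attached to the time $s\vee h$, with $\tau=0$. By (3.8), (3.15) and (3.16), we get $E\gamma_s\le C(\gamma_0h)^{-1}\underline\gamma(s)$. Also, by (3.5),
$$B_{\gamma_s}\le B_{\gamma_0}\le C(\gamma_0h)^{-2k-1}\underline\gamma(s).$$
Multiply (3.3) by $\exp\big(\frac12\int_0^s\underline\gamma\big)$ and take expectations. With (3.4), this gives
$$E\widetilde V(t)\le Cc^2\exp\Big(-\frac12\int_0^t\underline\gamma\Big)+C(\gamma_0h)^{-2k-1}.$$
The first term tends to zero uniformly in $t\ge h$, because $\gamma_Nh\to\infty$. On $\Omega_0$ we have $\gamma_t\le g$, so $\mathcal L(t)\le C(1+\widetilde V(t))$. The complement of $\Omega_0$ contributes at most $1$ to $E\mathcal L(t)$. This proves (c) and the theorem. □

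## 4 Lower Bound for Estimators with Linear Memory

Let $\Sigma_\beta$ be the set of signals in $\Sigma(\beta,1;[0,\infty))$ bounded by $1$, and let $h_\beta=\varepsilon^{2/(2\beta+1)}$. Take $R=\varepsilon^{-1/(4k+2)}$ and $\gamma_0=1$ in Theorem 1.1. The filter then has dimension $17k+10$, and it satisfies (1.6) on the window $[1,2]$ uniformly over $\beta\in[\beta_0,k]$ and $S\in\Sigma_\beta$. We show that feedback from the data to the gain is essential for this.

Say that an estimator $\widetilde S$ has *linear memory $d$* if $\widetilde S(t)$ is a measurable function of $t$ and of $d$ integrals $\int\psi_{t,i}\,dX$. The kernels $\psi_{t,i}\in L^2$ are deterministic and measurable in $t$. This covers any rule, such as Lepski's, applied to the current state of a bank of linear filters of total dimension $d$.

**Theorem 4.1.** *Let $0<\beta_1<\beta_2\le k$. If $\widetilde S$ has linear memory $d=o(L)$, then as $\varepsilon\to0$,*
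$$\sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{S\in\Sigma_\beta}\ \frac{h_\beta}{\varepsilon^2}\int_1^2E\big(\widetilde S(t)-S(t)\big)^2dt\to\infty .$$

**Proof.** Fix $M\ge1$ and a smooth $\varphi$ supported in $(0,1)$ with $\int\varphi^2=1$. Put $\varphi_{n,t}(s)=2^{n/2}\varphi(2^ns-\lfloor2^nt\rfloor)$.

The inner product of $\varphi_{n,t}$ and $\varphi_{n',t}$ is at most $C2^{-|n-n'|/2}$ in absolute value. So for each $t$ the Gram matrix of these functions has norm at most $C$. If $\Pi_t$ is the orthogonal projection onto the span of the $\psi_{t,i}$, it follows that
$$\sum_n\|\Pi_t\varphi_{n,t}\|^2\le Cd .$$
The number of integers $n$ with $2^{-n}=Mh_\beta$ for some $\beta\in[\beta_1,\beta_2]$ is at least a positive multiple of $L$. Hence one such pair $(n,\beta)$ satisfies
$$\int_1^2\|\Pi_t\varphi_{n,t}\|^2dt=O(d/L)=o(1).$$

Let $\xi_i$ be independent random signs, and put
$$S(s)=\zeta\sum_{2^n\le i<2^{n+1}}\xi_i\,\varphi(2^ns-i),\qquad\zeta=c_02^{-n\beta}.$$
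If $c_0=c_0(k,\varphi)>0$ is small enough, then $S\in\Sigma_\beta$.

Fix $t\in[1,2)$ and condition on all signs except $\xi_{\lfloor2^nt\rfloor}$. The two resulting Gaussian laws of the $d$ integrals are at total variation distance at most
$$\pi_t=\varepsilon^{-1}\zeta2^{-n/2}\|\Pi_t\varphi_{n,t}\|=c_0M^{\beta+1/2}\|\Pi_t\varphi_{n,t}\| .$$
The Bayes risk at $t$ is therefore at least $\zeta^2\varphi^2(2^nt-\lfloor2^nt\rfloor)(1-\pi_t)$. Its integral over $[1,2]$ is at least $\zeta^2(1-o(1))$. Since $\zeta^2=c_0^2M^{2\beta}\varepsilon^2/h_\beta$ and $M$ is arbitrary, the theorem follows. □

## 5 Appendix

We show that windows of length $o(h_\beta L)$ are too short for adaptation. The argument is the two-point method of [5, 6], which was applied to shrinking neighborhoods in [7]. Write $E_0$ for expectation under the zero signal. Any estimator that attains the minimax rate on $[1,2]$ for some smoothness greater than $\beta$ satisfies the hypothesis below.

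**Lemma 5.1.** *Let $\widetilde S(t)$ depend only on $X_s$, $s\le t$. Suppose that $\int_1^2E_0\widetilde S(t)^2dt\le\varepsilon^{2+\delta}/h_\beta$ for some $\delta>0$ and all small $\varepsilon$. If $0<\tau=o(h_\beta L)$, then*
$$\sup_{t\in[1,2]}\ \sup_{S\in\Sigma_\beta}\ \frac{h_\beta}{\varepsilon^2\tau}\int_t^{t+\tau}E\big(\widetilde S(s)-S(s)\big)^2ds\to\infty .$$

**Proof.** Write $h=h_\beta$. Some window $[t,t+\tau]\subset[1,2]$ has mean of $E_0\widetilde S^2$ at most $2\varepsilon^{2+\delta}/h$.

Take a smooth nondecreasing $\psi\in\Sigma(\beta,1;\mathbb R)$ that equals $0$ on $(-\infty,-1]$ and a constant $c_0>0$ on $[0,\infty)$. For fixed $M\ge1$, put
$$S(s)=(Mh)^\beta\psi\Big(\frac{s-t}{Mh}\Big).$$
For small $\varepsilon$ this signal belongs to $\Sigma_\beta$. On the window it equals a constant $\zeta$ with $\zeta^2=c_0^2M^{2\beta}\varepsilon^2/h$.

Under the zero signal, the likelihood ratio of $S$ on $[0,t+\tau]$ has second moment
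$$\exp\Big(\varepsilon^{-2}\int_0^{t+\tau}S^2\Big)\le\exp\big(c_0^2M^{2\beta}(M+\tau/h)\big)=\varepsilon^{-o(1)} .$$
By the Cauchy–Schwarz inequality, the mean of $(E\widetilde S(s))^2$ over the window, under the signal $S$, is therefore $o(\varepsilon^2/h)$. Since
$$E(\widetilde S(s)-\zeta)^2\ge\zeta^2/2-(E\widetilde S(s))^2,$$
the normalized risk is at least $c_0^2M^{2\beta}/2-o(1)$. As $M$ is arbitrary, the lemma follows. □
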